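\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\slope}{|\partial f|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decentralized Weakly Convex Optimization Over the Stiefel Manifold:\\ Optimal Rates for Every \L ojasiewicz Exponent}
\author{Claude}
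\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of agents that minimize an average of non-smooth weakly convex functions over the Stiefel manifold. The decentralized Riemannian subgradient method is known to bring the Moreau stationarity measure below $\varepsilon$ in $\cO(\varepsilon^{-4}\log^2\varepsilon^{-1})$ rounds of subgradient evaluation and of communication. Under the same assumptions, we give a deterministic method whose complexity is governed by the covering numbers of the near-critical values of the objective. It never needs more than $\cO(\varepsilon^{-4})$ oracle rounds and $\cO(\varepsilon^{-3})$ communication rounds. If the problem has an unknown \L ojasiewicz exponent $\theta$, the two exponents drop to $4-1/\theta$ and $3-1/\theta$ for $\theta\ge1/2$, and to $2\theta/(1-\theta)$ and $\theta/(1-\theta)$ for $0<\theta<1/2$. Convergence is linear for $\theta=0$ and near sharp minima, which need not be isolated. In particular, every semialgebraic problem is solved in $o(\varepsilon^{-3})$ oracle rounds and $o(\varepsilon^{-2})$ communication rounds. Lower bounds for deterministic first-order methods show that both orders are optimal for every $\theta\in[0,1)$.
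\end{abstract}

\section{Introduction}
Sparse principal component analysis, dual principal component pursuit and orthogonal dictionary learning all combine a non-smooth loss with orthogonality constraints. When the data are spread over $n$ agents, they take the form
\begin{equation}\label{eq:P}
\min\ f(x):=\frac1n\sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad x\in\M:=\{x\in\R^{d\times r}:x^\top x=I_r\}.
\end{equation}
Only agent $i$ has access to $f_i$, and messages travel along the edges of a connected undirected graph. The following assumption, which is that of \citet{WHCDS}, holds throughout.

\begin{assum}\label{as:main}
Each $f_i+\frac\rho2\|\cdot\|_F^2$ is convex on $\R^{d\times r}$, and each $f_i$ is $L$-Lipschitz on a bounded open convex set containing $\M$. The mixing matrix $W$ is symmetric and doubly stochastic, and $W_{ij}>0$ exactly when $i$ and $j$ are equal or adjacent.
\end{assum}

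Let $\sigma_2<1$ be the second-largest singular value of $W$, and let $x_0\in\M$ be the common initial point. We write
\[
\ell:=\rho+L,\qquad \chi:=(1-\sigma_2)^{-1},\qquad \Delta_0:=f(x_0)-\min_\M f.
\]
In an \emph{oracle round}, each agent obtains the value and one subgradient of its function at one point. In a \emph{communication round}, each agent sends a message to its neighbors.

\subsection{Related work}
\citet{WHCDS} introduced the decentralized Riemannian subgradient method (DRSM), building on \citet{Li21} and \citet{CGS}. Their Theorem 4.7 yields an iterate whose squared stationarity measure is at most $\varepsilon$ within $\cO(\varepsilon^{-2}\log^2\varepsilon^{-1})$ iterations. We do not square the measure, so this bound reads $\cO(\varepsilon^{-4}\log^2\varepsilon^{-1})$ here. With different stepsizes, their Theorem 5.5 gives linear convergence near an isolated sharp minimum. Other decentralized methods on embedded manifolds assume smooth losses \citep{HD}, possibly with a structured regularizer \citep{WL,WBL}. In Euclidean space, \citet{Wan} treat general Lipschitz losses under Goldstein's notion of stationarity.

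For a single machine, the standard bound is $\cO(\varepsilon^{-4})$ \citep{DD,Li21,Cui}. \citet{LP} and \citet{Liu} proved that it is optimal in high-dimensional Euclidean space, even with randomization. A better dimension-free oracle bound must therefore depend on more than $\rho$, $L$ and $\Delta_0$. Faster centralized rates are known under sharpness \citep{DDMP,Li21} and quadratic growth \citep{LZ}. Closest to our rates is the work of \citet{ERA}. For exponents $\theta\in[1/2,1]$, they show that a restarted stochastic subgradient method reduces the gap of the Moreau envelope at the rate $T^{-1/(4\theta-1)}$, and they report a matching lower bound. At gap $\varepsilon^{1/\theta}$, this is the centralized counterpart of our oracle exponent $4-1/\theta$. We know of no corresponding communication bounds for \eqref{eq:P}.

Several of our tools are borrowed. Saving communication by local subgradient steps inside a primal--dual method is due to \citet{LLZ} and \citet{Sca} in the convex case. Restarting under growth conditions goes back to \citet{NN}; see also \citet{YL}. Covering numbers of near-critical values come from the quantitative Sard theory of \citet{Yom}.

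\begin{table}[t]
\centering
\caption{Dependence on $\varepsilon$ for problem \eqref{eq:P}. The last four rows are attained by one algorithm and are matched by the lower bounds of Section~\ref{sec:lb}.}\label{tab}
\vspace{0.1cm}
\begin{tabular}{|l|l|c|c|}
\hline
Method & Extra condition & Oracle rounds & Communication rounds\\ \hline
DRSM & none & $\varepsilon^{-4}\log^2\varepsilon^{-1}$ & $\varepsilon^{-4}\log^2\varepsilon^{-1}$\\
DRSM & start near an isolated sharp minimum & $\log\varepsilon^{-1}$ & $\log\varepsilon^{-1}$\\ \hline
This paper & none & $\varepsilon^{-4}$ & $\varepsilon^{-3}$\\
 & $1/2\le\theta<1$ & $\varepsilon^{-(4-1/\theta)}$ & $\varepsilon^{-(3-1/\theta)}$\\
 & $0<\theta<1/2$ & $\varepsilon^{-2\theta/(1-\theta)}$ & $\varepsilon^{-\theta/(1-\theta)}$\\
 & $\theta=0$ & $\log\varepsilon^{-1}$ & $\log\varepsilon^{-1}$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}
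We propose a decentralized trust-region subgradient method. Under Assumption~\ref{as:main} alone, Theorem~\ref{thm:main} bounds its complexity through the near-critical values of $f$. Even in the worst case, this removes the logarithms and the network dependence from the oracle complexity of DRSM, and it saves a factor $\varepsilon^{-1}$ in communication. The method also stops by itself, with all agents holding the same $\varepsilon$-stationary point.

Theorems~\ref{thm:sharp} and~\ref{thm:KL} give the faster rates in Table~\ref{tab}, including linear convergence to non-isolated sharp minima. The method is told neither the exponent nor the constants of the growth condition. Theorem~\ref{thm:lb} and Corollary~\ref{cor:opt} give matching lower bounds with exact oracles for every exponent. They also show that Theorem~\ref{thm:main} is tight up to logarithms for general profiles of near-critical values.

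\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Frobenius norm, $\cP_{\mathcal S}$ for the projection onto $\mathcal S$, and ${\rm T}_x\M$ for the tangent space. An $n\times n$ matrix $A$ acts on a tuple $b=(b_1,\dots,b_n)$ by $(Ab)_i=\sum_jA_{ij}b_j$, and $\|b\|_A^2:=\ip{Ab}{b}$. In the theorems and lemmas, $\cO(\cdot)$ hides absolute constants only.

The polar retraction is $\cR_x(u):=(x+u)(I_r+u^\top u)^{-1/2}$. For $x,y\in\M$ and $u,v\in{\rm T}_x\M$,
\begin{equation}\label{eq:geo}
\begin{gathered}
\|\cR_x(u)-\cR_x(v)\|\le\|u-v\|,\qquad \|\cR_x(u)-x-u\|\le\tfrac12\|u\|^2,\\
\|y-x-\cP_{{\rm T}_x\M}(y-x)\|\le\tfrac12\|y-x\|^2 .
\end{gathered}
\end{equation}
Indeed, the singular values of $x+u$ are $\sqrt{1+\sigma^2}$, where $\sigma$ runs over those of $u$. Hence $\cR_x(u)$ is the projection of $x+u$ onto the unit ball of the spectral norm, which gives the first two bounds. The third holds because the normal component of $y-x$ is $-\frac12x(y-x)^\top(y-x)$.

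\subsection{Subdifferential}
Let $\partial_\cR f(x):=\cP_{{\rm T}_x\M}(\partial f(x))$, and call $\slope(x):=\dist(0,\partial_\cR f(x))$ the \emph{slope} of $f$ at $x$. \citet{Li21} proved that, for $x,y\in\M$ and $g\in\partial_\cR f_i(x)$, we have $\|g\|\le L$ and
\begin{equation}\label{eq:sub}
f_i(y)\ge f_i(x)+\ip{g}{y-x}-\tfrac\ell2\|y-x\|^2 .
\end{equation}
The same holds for $f$. Fermat's rule and the sum rule give
\begin{equation}\label{eq:fermat}
f(w)\ge f(y)-a\|w-y\|\ \text{ for all $w\in\M$ near $y$}\quad\Longrightarrow\quad\slope(y)\le a .
\end{equation}

\subsection{Stationarity measure}
We fix the Moreau parameter $\lambda=1/(4\ell)$, which lies in the range allowed by \citet{WHCDS}. By their Lemma 4.2, the point
\[
P(x):=\mathop{\arg\min}_{y\in\M}\{f(y)+2\ell\|y-x\|^2\}
\]
is unique. Put $\Theta(x):=4\ell\|P(x)-x\|$. Optimality gives $f(P(x))\le f(x)$ and $\slope(P(x))\le\Theta(x)$.

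\begin{defi}
A point $x\in\M$ is $\varepsilon$-stationary if $\Theta(x)\le\varepsilon$.
\end{defi}
No consensus condition is needed, because all agents will output the same point.

\begin{lem}\label{lem:near}
For all $x,y\in\M$, we have $\Theta(x)\le3\slope(y)+7\ell\|x-y\|$.
\end{lem}
\begin{proof}
Let $a=\|P(x)-x\|$ and $b=\|y-x\|$. The definition of $P(x)$ and \eqref{eq:sub} give
\[
2\ell(a^2-b^2)\le f(y)-f(P(x))\le\slope(y)(a+b)+\tfrac\ell2(a+b)^2 .
\]
Hence $3\ell a\le2\slope(y)+5\ell b$, and the claim follows.
\end{proof}

\subsection{Consensus}
We use Chebyshev acceleration as in \citet{Sca}. Let $\tau=\lceil\sqrt\chi\rceil$ and $\widetilde W=T_\tau(W/\sigma_2)/T_\tau(1/\sigma_2)$, where $T_\tau$ is the Chebyshev polynomial; take $\widetilde W=W$ if $\sigma_2=0$. Since $T_\tau(1/\sigma_2)\ge1+\tau^2(1/\sigma_2-1)\ge2$, the matrix $\widetilde W$ fixes $1_n$ and has norm at most $1/2$ on $1_n^\perp$. Thus
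\[
A:=\tfrac23(I-\widetilde W)
\]
satisfies $A1_n=0$ and has eigenvalues in $[1/3,1]$ on $1_n^\perp$. Applying $A$ or $\widetilde W$ takes $\tau$ communication rounds. All entries of $\widetilde W^j$ are positive once $2^j>n$, so the graph has diameter at most $\tau\lfloor\log_2(2n)\rfloor$.

The procedure $\textsc{Agree}_K(b)$ first applies $\widetilde W$ to the tuple $b$ a total of $\lceil\log_2(\sqrt nK)\rceil$ times. Then, for $\tau\lfloor\log_2(2n)\rfloor$ rounds, each agent keeps the lexicographically largest value among its own and its neighbors'. After these $\cO(\sqrt\chi\log(2nK))$ rounds, all agents hold the same value, and it lies within $\max_i\|b_i\|/K$ of $\frac1n\sum_ib_i$.

\section{Decentralized Trust-Region Subgradient Method}
The basic routine, Algorithm~\ref{alg:step}, tests whether $f$ can be decreased at rate $s$ within distance $R$ of a common point $x$. Its variables lie in one tangent space, so consensus is a linear constraint.

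\begin{algorithm}[ht]
\caption{$\textsc{Step}(x,s,R)$}\label{alg:step}
\begin{algorithmic}[1]
\STATE Set $K=\lceil80L/s\rceil$, $\beta=L/R$, $\D=\{u\in{\rm T}_x\M:\|u\|\le R\}$, $w_j=\frac{2j}{K(K+1)}$, and $a_i=S_i=0$.
\FOR{$K$ epochs, at all agents $i$ in parallel}
\STATE Communicate to obtain $c_i=\beta(A(S+a))_i$. Set $\bar g_0=0$ and $v_0=\cP_\D(a_i-c_i/\beta)$.
\FOR{$j=1,\dots,K$}
\STATE Take $g_j\in\partial_\cR f_i(\cR_x(v_{j-1}))$.
\STATE Set $\bar g_j=\bar g_{j-1}+\frac2{j+1}(g_j-\bar g_{j-1})$ and $v_j=\cP_\D(a_i-(c_i+\bar g_j)/\beta)$.
\ENDFOR
\STATE Set $\tilde v_i=\sum_{j=1}^Kw_jv_j$, $a_i\leftarrow v_K$, and $S_i\leftarrow S_i+\tilde v_i$.
\ENDFOR
\STATE Set $x'=\cR_x(\cP_\D(\textsc{Agree}_K(S/K)))$.
\STATE If $\textsc{Agree}_K\big((f_i(x)-f_i(x'))_i\big)\ge3sR/8$, return $x'$ (\emph{success}). Otherwise return $x$ (\emph{failure}).
\end{algorithmic}
\end{algorithm}

The main loop, Algorithm~\ref{alg:main}, doubles the \emph{scale} $s$ after a success and halves it after a failure, as in classical trust-region methods. The first failure at a scale $s>\varepsilon$ also triggers a side computation $\textsc{Refine}(x,s)$. It sets
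\begin{equation}\label{eq:ref}
J=\Big\lceil\log_2\frac s\varepsilon\Big\rceil,\qquad
\gamma=\Big(\frac{k_s}{k_\varepsilon}\Big)^2,\qquad
R_j=\frac{2^{-j}s}{24\ell},\qquad s_j=2^{\gamma(J-1-j)}s,
\end{equation}
where $k_t:=\log_2(8L/t)$. Starting from $z_0=x$, it computes $z_{j+1}=\textsc{Step}(z_j,s_j,R_j)$ for $0\le j<J$ and outputs $z_J$. The choice of $\gamma$ lets one schedule serve all exponents $\theta<1/2$. Note that
\begin{equation}\label{eq:ref2}
s\le s_j\le2^{k_s^2/k_\varepsilon}s\le8L,\qquad \frac{\varepsilon}{48\ell}<R_J\le\frac{\varepsilon}{24\ell}.
\end{equation}

\begin{algorithm}[ht]
\caption{Decentralized Trust-Region Subgradient Method for Problem \eqref{eq:P}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\M$ and $\varepsilon\in(0,L]$. Set $x=x_0$ and $s=8L$.
\LOOP
\STATE $x\leftarrow\textsc{Step}(x,s,s/(24\ell))$.
\IF{the call succeeded}
\STATE $s\leftarrow2s$.
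\ELSE
\STATE If $s\le\varepsilon/7$, stop and return $x$.
\STATE If $s>\varepsilon$ and this is the first failure at scale $s$, report the point $\textsc{Refine}(x,s)$.
\STATE $s\leftarrow s/2$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Global Convergence}
We first analyze one call of \textsc{Step}. We then show that each failure exhibits a near-critical value, which allows us to count the calls.

\begin{lem}[One step]\label{lem:step}
Let $0<s\le8L$ and $0<R\le s/(24\ell)$. The point $x^+$ returned by $\textsc{Step}(x,s,R)$ satisfies $\|x^+-x\|\le R$ and
\begin{equation}\label{eq:step}
f(x^+)\le f(y)+sR\qquad\text{for all $y\in\M$ with $\|y-x\|\le R$.}
\end{equation}
On success, $f(x^+)\le f(x)-sR/4$. The call uses $\cO((L/s)^2)$ oracle rounds and $\cO(\sqrt\chi\,(L/s+\log(2n)))$ communication rounds, with at most one $d\times r$ matrix per message.
\end{lem}
\begin{proof}
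The counts are immediate. Put $h_i=f_i\circ\cR_x$, which is $L$-Lipschitz on $\D$, and $\delta=3\ell R^2$. Suppose that $y\in\M$ and $u\in\D$ satisfy $\|y-x\|\le R$ and $\|y-x-u\|\le R^2/2$. Then \eqref{eq:geo} and \eqref{eq:sub} give
\begin{equation}\label{eq:apx}
f_i(y)\ge h_i(v)+\ip{g}{u-v}-\delta\qquad\text{for }v\in\D,\ g\in\partial_\cR f_i(\cR_x(v)).
\end{equation}
Taking $y=\cR_x(u)$ and letting $v$ be a convex combination of such points $u$ shows that $h_i$ satisfies Jensen's inequality on $\D$ up to the error $\delta$. From now on, fix $y$ as in \eqref{eq:step} and let $u=\cP_{{\rm T}_x\M}(y-x)$.

\medskip\noindent\textbf{Part 1: one agent in one epoch.}
Let $q_i(v)=\ip{c_i}{v}+\frac\beta2\|v-a_i\|^2$ and $\phi_j=\ip{g_j}{\cdot}+q_i$. The point $v_j$ minimizes $\sum_{l\le j}w_l\phi_l$ over $\D$. The usual be-the-leader induction, followed by strong convexity, gives
\[
\sum_jw_j\phi_j(v_j)\le\sum_jw_j\phi_j(v_K)\le\sum_jw_j\phi_j(u)-\tfrac\beta2\|u-v_K\|^2 .
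\]
Moreover, $\|v_j-v_{j-1}\|\le\|\bar g_j-\bar g_{j-1}\|/\beta\le4R/(j+1)$. Applying \eqref{eq:apx} at $v_{j-1}$, we get
\[
h_i(v_j)-f_i(y)\le\ip{g_j}{v_j-u}+\frac{8LR}{j+1}+\delta .
\]
Since $q_i$ is convex and $\sum_jw_j/(j+1)\le2/K$, these bounds yield
\begin{equation}\label{eq:epoch}
\sum_jw_jh_i(v_j)-f_i(y)+q_i(\tilde v_i)\le q_i(u)-\tfrac\beta2\|u-v_K\|^2+\frac{16LR}K+\delta .
\end{equation}

\noindent\textbf{Part 2: summation.}
Because $\sum_ic_i=0$, we have $\sum_iq_i(u)=\frac\beta2\sum_i\|u-a_i\|^2$. Because $0\preceq A\preceq I$,
\[
\sum_iq_i(\tilde v_i)\ge\beta\ip{A(S+a)}{\tilde v}+\tfrac\beta2\|\tilde v-a\|_A^2\ge\tfrac\beta2\big(\|S+\tilde v\|_A^2-\|S\|_A^2\big).
\]
Thus \eqref{eq:epoch}, summed over the agents, telescopes over the epochs. Let $\bar u_i=S_i/K$ at the end, let $\hat u$ be the mean of the $\bar u_i$, and let $\omega^2=\frac1n\sum_i\|\bar u_i-\hat u\|^2$. Dividing by $nK$, and using the approximate Jensen inequality and $\|\bar u\|_A^2\ge n\omega^2/3$, we obtain
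\[
\frac1n\sum_ih_i(\bar u_i)-f(y)+\frac{\beta K\omega^2}6\le\frac{LR}{2K}+\frac{16LR}K+2\delta .
\]
Now $f(\cR_x(\hat u))\le\frac1n\sum_ih_i(\bar u_i)+L\omega$ and $L\omega-\beta K\omega^2/6\le3LR/(2K)$. The error of \textsc{Agree} adds at most $LR/K$. Hence
\[
f(x')\le f(y)+19LR/K+6\ell R^2\le f(y)+sR/2 .
\]
Finally, $\|x'-x\|\le R$, so the last line of Algorithm~\ref{alg:step} estimates $f(x)-f(x')$ within $LR/K\le sR/8$. A success therefore implies $f(x)-f(x')\ge sR/4$. A failure implies $f(x)\le f(x')+sR/2\le f(y)+sR$.
\end{proof}

\begin{lem}[Failure]\label{lem:fail}
Suppose that $\textsc{Step}(x,s,R)$ fails with $R=s/(24\ell)$. Then some $y\in\M$ satisfies
\[
\|y-x\|\le R/2,\qquad\slope(y)\le2s,\qquad f(x)-sR\le f(y)\le f(x).
\]
In particular, $\Theta(x)\le7s$.
\end{lem}
\begin{proof}
Let $y$ minimize $f+2s\|\cdot-x\|$ over the points of $\M$ within distance $R$ of $x$. By \eqref{eq:step}, $f(y)+2s\|y-x\|\le f(x)\le f(y)+sR$. So $\|y-x\|\le R/2$, the distance constraint is inactive, and \eqref{eq:fermat} applies. Lemma~\ref{lem:near} gives the last claim.
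\end{proof}

\begin{defi}[Near-critical values]
For $s>0$, let $\cN(s)\ge1$ be the least number of closed intervals of length $s^2/\ell$ that cover
\[
\mathcal V(s):=\{f(y):y\in\M,\ f(y)\le f(x_0),\ \slope(y)\le s\}.
\]
With $\mathbb S=\{16L\cdot2^{-j}:j=0,1,\dots\}$, put
\[
\Sigma_p(t):=\sum_{s\in\mathbb S,\ s\ge t}\cN(s)\Big(\frac Ls\Big)^p,\qquad p\in\{1,2\}.
\]
\end{defi}

Let $\cost_p$ be the sum of $(L/s)^p$ over all calls $\textsc{Step}(\cdot,s,\cdot)$ made so far. By Lemma~\ref{lem:step}, these calls use
\begin{equation}\label{eq:cost}
\cO(\cost_2)\ \text{oracle rounds and}\ \cO\big(\sqrt\chi\log(2n)\cost_1\big)\ \text{communication rounds.}
\end{equation}

\begin{thm}[Oracle and communication complexity]\label{thm:main}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:main} stops, and all agents return the same $\varepsilon$-stationary point $x$, with $f(x)\le f(x_0)$. It uses
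\[
\cO\big(\Sigma_2(\varepsilon/7)\big)\ \text{oracle rounds and}\ \cO\big(\sqrt\chi\log(2n)\,\Sigma_1(\varepsilon/7)\big)\ \text{communication rounds.}
\]
More precisely, the whole run has $\cost_p=\cO(\Sigma_p(\varepsilon/7))$, and the calls of the main loop up to its first failure at a scale $s$ contribute $\cO(\Sigma_p(2s))$.
\end{thm}
\begin{proof}
Consider the main loop, along which $f$ never increases. A call at scale $8L$ fails, since a success would decrease $f$ by $2LR$ over a distance at most $R$. Thus all scales lie in $\mathbb S\cap(\varepsilon/14,8L]$.

By Lemma~\ref{lem:fail}, at a failure at scale $s$ the value $f(x)$ lies at most $s^2/(24\ell)$ above a point of $\mathcal V(2s)$. All these values are therefore covered by $\cN(2s)$ intervals of length $(4+\frac1{24})s^2/\ell$. Between two failures at scale $s$ there is a success at scale $s/2$, which decreases $f$ by at least $s^2/(384\ell)$. Hence there are at most $1553\,\cN(2s)$ failures at scale $s$.

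The loop starts at the top scale, so each success at scale $s/2$ can be matched with a distinct earlier failure at scale $s$. The loop is therefore finite and contributes $\cO(\Sigma_p(\varepsilon/7))$. No scale below $s$ is used before the first failure at $s$, which gives the last assertion.

By \eqref{eq:ref2}, the refinements contribute at most
\[
\sum_{s\in\mathbb S,\ s>\varepsilon}(L/s)^p\lceil\log_2(s/\varepsilon)\rceil=\cO((L/\varepsilon)^p)=\cO(\Sigma_p(\varepsilon/7)).
\]
The final call fails at a scale $s\le\varepsilon/7$, so $\Theta(x)\le\varepsilon$ by Lemma~\ref{lem:fail}.
\end{proof}

\begin{remark}
We always have $\cN(s)\le1+\ell\Delta_0/s^2$. Hence the method never needs more than
\[
\cO\Big(\frac{\ell\Delta_0L^2}{\varepsilon^4}+\frac{L^2}{\varepsilon^2}\Big)\ \text{oracle rounds and}\ 
\cO\Big(\sqrt\chi\log(2n)\Big(\frac{\ell\Delta_0L}{\varepsilon^3}+\frac L\varepsilon\Big)\Big)\ \text{communication rounds.}
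\]
This estimate treats every value below $f(x_0)$ as near-critical.
\end{remark}

\section{Faster Convergence Under Sharpness and \L ojasiewicz Inequalities}
When $f$ grows faster than quadratically, \textsc{Refine} reports an $\varepsilon$-stationary point long before the main loop stops. The analysis rests on the following restart argument.

\begin{lem}\label{lem:track}
Let $\X\subseteq\M$ be closed, with $f\le f^*$ on $\X$, and let $\dist(z_0,\X)\le R_0$. For $0\le j<J$, let $z_{j+1}=\textsc{Step}(z_j,s_j,R_j)$, where $R_j=2^{-j}R_0\le s_j/(24\ell)$ and $s_j\le8L$. Suppose that $f(z)-f^*>s_jR_j$ whenever $z\in\M$, $f(z)\le f(z_0)$ and $R_{j+1}<\dist(z,\X)\le2R_0$. Then $\dist(z_j,\X)\le R_j$ for all $j\le J$.
\end{lem}
\begin{proof}
If $\dist(z_j,\X)\le R_j$, then Lemma~\ref{lem:step} gives $f(z_{j+1})\le\min\{f(z_0),f^*+s_jR_j\}$ and $\dist(z_{j+1},\X)\le2R_j$. The hypothesis forces $\dist(z_{j+1},\X)\le R_{j+1}$.
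\end{proof}

\begin{defi}[Sharpness]
A nonempty closed set $\X\subseteq\M$ is a set of weak sharp minima with parameters $\kappa\in(0,L]$ and $B>0$ if $f$ equals a constant $f^*$ on $\X$, and $f(z)-f^*\ge\kappa\dist(z,\X)$ for all $z\in\M$ with $\dist(z,\X)<B$.
\end{defi}

\begin{thm}[Linear convergence without isolation]\label{thm:sharp}
Let $\X$ be such a set.
\begin{enumerate}
\item[(i)] Let $R_0=\min\{\kappa/(48\ell),B/3\}$, $\dist(z_0,\X)\le R_0$ and $z_{j+1}=\textsc{Step}(z_j,\kappa/2,2^{-j}R_0)$. Then $\|z_j-z^*\|\le2^{1-j}R_0$ for some $z^*\in\X$ and all $j$. Each step adds $(2L/\kappa)^p$ to $\cost_p$.
\item[(ii)] Suppose that the first failure of the main loop of Algorithm~\ref{alg:main} at some scale $s\le\min\{\kappa/4,8\ell B\}$ occurs at a point $x$ with $\dist(x,\X)\le\min\{B/2,\kappa/(2\ell)\}$. If $k_\varepsilon\ge k_s^2$, then the point reported there is $\varepsilon$-stationary and lies within $\varepsilon/(24\ell)$ of $\X$. At that moment,
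\[
\cost_p=\cO\big(\Sigma_p(2s)+(L/s)^p\log(8L/\varepsilon)\big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Sharpness implies the growth hypothesis of Lemma~\ref{lem:track} whenever $s_j\le\kappa/2$ and $R_0\le B/3$. Together with $\|z_{j+1}-z_j\|\le2^{-j}R_0$, this proves (i).

For (ii), take $y$ from Lemma~\ref{lem:fail} and let $a=\dist(y,\X)$. Then $a<\min\{B,\kappa/\ell\}$. Sharpness and \eqref{eq:sub} give $\kappa a\le f(y)-f^*\le2sa+\ell a^2/2$. Since $2s+\ell a/2<\kappa$, we get $a=0$. Thus $\dist(x,\X)\le R_0=s/(24\ell)\le B/3$. By \eqref{eq:ref2}, $s_j\le2s\le\kappa/2$, so $\dist(z_J,\X)\le R_J\le\varepsilon/(24\ell)$. Points of $\X$ have slope zero, and Lemma~\ref{lem:near} gives $\Theta(z_J)\le\varepsilon$. The cost follows from Theorem~\ref{thm:main}, since each refinement makes at most $\lceil k_\varepsilon\rceil$ calls.
\end{proof}

The next condition gives guarantees from an arbitrary initial point. It allows saddle points and non-global local minima.

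\begin{assum}[\L ojasiewicz inequality]\label{as:KL}
There are $\theta\in[0,1)$, $\kappa>0$ and a set $\C$ of $m\ge1$ real numbers such that
\[
\slope(x)\ge\kappa\dist(f(x),\C)^\theta\qquad\text{for all $x\in\M$ with $f(x)\le f(x_0)$ and $f(x)\notin\C$.}
\]
We let $\Delta_\C$ be the least distance between two points of $\C$, with $\Delta_\C=\infty$ if $m=1$.
\end{assum}

\begin{remark}\label{rem:sa}
Every semialgebraic $f$ satisfies Assumption~\ref{as:KL}. Indeed, apply \citet[Theorem 3.1]{BDL} to $f$ plus the indicator of $\M$. It states that each point $a$ of slope zero has a neighborhood on which $\slope\ge\kappa_a|f-f(a)|^{\theta_a}$ wherever $f\ne f(a)$, for some $\kappa_a>0$ and $\theta_a\in[0,1)$. The slope is lower semicontinuous and $\M$ is compact. So finitely many of these neighborhoods cover the points of slope zero, and the slope is bounded away from zero outside them. Take their values $f(a)$ as $\C$, the largest $\theta_a$ as $\theta$, and $\kappa$ small enough.
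\end{remark}

We need a standard error bound in the style of Ekeland's principle, and include its proof.

\begin{lem}\label{lem:eb}
Let $\psi$ be continuous on $[a,b]$ and continuously differentiable on $(a,b]$, with $\psi'>0$. Suppose that $\psi'(f(y))\slope(y)\ge1$ whenever $y\in\M$ and $a<f(y)\le b$. Then each $z\in\M$ with $f(z)=b$ lies within $\psi(b)-\psi(a)$ of $\{y\in\M:f(y)\le a\}$.
\end{lem}
\begin{proof}
For $\alpha\in(0,1)$, let $y$ minimize $\psi(\max\{f,a\})+\alpha\|\cdot-z\|$ over $\M\cap\{f\le b\}$. If $f(y)>a$, then \eqref{eq:fermat} gives $\slope(y)\le\alpha'/\psi'(f(y))$ for every $\alpha'>\alpha$, a contradiction. So $f(y)\le a$ and $\alpha\|y-z\|\le\psi(b)-\psi(a)$. Let $\alpha\to1$.
\end{proof}

\begin{thm}[Adaptation to the exponent]\label{thm:KL}
Under Assumptions~\ref{as:main} and~\ref{as:KL}, Algorithm~\ref{alg:main} returns or reports an $\varepsilon$-stationary point of value at most $f(x_0)$ at a moment when, for both $p=1$ and $p=2$,
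\[
\cost_p=\begin{cases}
\cO\big(m(1+\ell\kappa^{-1/\theta}\varepsilon^{1/\theta-2})(L/\varepsilon)^p\big),&1/2\le\theta<1,\\[2pt]
\cO\big((m+\theta^{-2})(L/s_\varepsilon)^p\big),&0<\theta<1/2,\\[2pt]
\cO\big((L/\kappa')^p\log(L/\varepsilon)\big),&\theta=0.
\end{cases}
\]
Here $s_\varepsilon=\kappa^{1/(1-\theta)}(\varepsilon/\ell)^{\theta/(1-\theta)}$ and $\kappa'=\min\{\kappa,L,\sqrt{\ell\Delta_\C}\}$. The last two bounds hold for all $\varepsilon$ below a threshold that depends on the instance.
\end{thm}
\begin{proof}
If $\theta>0$, then $\mathcal V(s)$ lies within $(s/\kappa)^{1/\theta}$ of $\C$, so
\begin{equation}\label{eq:NKL}
\cN(s)\le m\big(1+2\ell\kappa^{-1/\theta}s^{1/\theta-2}\big).
\end{equation}
Theorem~\ref{thm:main} now settles the case $\theta\ge1/2$. Let $\theta<1/2$ and $\vartheta=\theta/(1-\theta)<1$. Let $s\le8L$ be the largest element of $\mathbb S$ such that, with $\eta=s^2/\ell$,
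\begin{equation}\label{eq:scale}
s\le s_\varepsilon/768,\qquad48s\le\kappa\eta^\theta,\qquad2\eta\le\Delta_\C .
\end{equation}
For small $\varepsilon$ we have $s>\varepsilon$. Moreover, $s$ is then of order $s_\varepsilon$ if $\theta>0$, and of order $\kappa'$ if $\theta=0$. Let $x$ be the point of the first failure at scale $s$, let $R=s/(24\ell)$, and take $y$ from Lemma~\ref{lem:fail}.

\medskip\noindent\textbf{Part 1: $x$ is near a set of local minimizers.}
Let $c\in\C$ be nearest to $f(y)$. Either $f(y)=c$ or $\kappa|f(y)-c|^\theta\le2s\le\kappa\eta^\theta/24$. In both cases $|f(y)-c|\le\eta/24$, and hence $f(x)\le c+\eta$. By \eqref{eq:sub}, each $w\in\M$ with $\|w-y\|\le6R$ satisfies
\begin{equation}\label{eq:floor}
f(w)\ge f(y)-\eta/2-\eta/32>c-\eta .
\end{equation}
On $[c-\eta,c+\eta]$, the distance to $\C$ is the distance to $c$. So Lemma~\ref{lem:eb} applies on either side of $c$, at levels up to $f(x_0)$, with
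\[
\psi(v)=\frac{\operatorname{sign}(v-c)\,|v-c|^{1-\theta}}{\kappa(1-\theta)} .
\]
By \eqref{eq:scale}, $|\psi(c\pm\eta)|\le2\eta^{1-\theta}/\kappa\le R$.

Suppose that $w\in\M$ satisfies $\|w-y\|\le5R$, $f(w)\le f(x_0)$ and $f(w)<c$. Lemma~\ref{lem:eb} then gives a point within $R$ of $w$ with value at most $c-\eta$, contradicting \eqref{eq:floor}. Taking $w=y$ shows that $c\le f(y)\le f(x_0)$. Therefore $f\ge c$ at all points of $\M$ within $5R$ of $y$.

Let $\X=\M\cap\{f\le c\}$. Lemma~\ref{lem:eb} also gives $\dist(x,\X)\le R$ and
\begin{equation}\label{eq:growth}
f(z)-c\ge\big(\kappa\dist(z,\X)/2\big)^{1/(1-\theta)}\qquad\text{for $z\in\M\setminus\X$ with $f(z)\le f(x)$.}
\end{equation}

\noindent\textbf{Part 2: the refinement succeeds.}
If $\theta>0$, then $k_s/k_\varepsilon\to\vartheta$ as $\varepsilon\to0$, so $\gamma\to\vartheta^2<\vartheta$. If $\theta=0$, then $s$ is independent of $\varepsilon$, so $k_s^2/k_\varepsilon\to0$. In both cases, \eqref{eq:ref} and \eqref{eq:ref2} give $s_j\le2s(R_{j+1}/R_J)^\vartheta$ for small $\varepsilon$. If $f(z)\le f(x)$ and $\dist(z,\X)>R_{j+1}$, then \eqref{eq:growth} and $R_J>\varepsilon/(48\ell)$ yield
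\[
f(z)-c>\frac{R_j}8\,\kappa^{1/(1-\theta)}R_{j+1}^\vartheta\ge\frac{s_\varepsilon R_j}{384}\Big(\frac{R_{j+1}}{R_J}\Big)^\vartheta\ge s_jR_j .
\]
By Lemma~\ref{lem:track}, some $w\in\X$ satisfies $\|w-z_J\|\le R_J$. Since $\|w-y\|\le R_J+2R+R/2<5R$, Part 1 shows that $w$ is a local minimizer. Lemma~\ref{lem:near} gives $\Theta(z_J)\le7\ell R_J\le\varepsilon$.

\medskip\noindent\textbf{Part 3: the cost.}
The main loop has contributed $\cO(\Sigma_p(2s))$. If $\theta=0$, this is independent of $\varepsilon$, and the refinements add $\cO((L/s)^pk_\varepsilon)$.

If $\theta>0$, then \eqref{eq:NKL} gives $\cN(t)\le3m$ for small $t$, so $\Sigma_p(2s)=\cO(m(L/s)^p)$ for small $\varepsilon$. In each refinement, the numbers $(L/s_j)^p$ form a geometric sequence. Since $1-2^{-\gamma}\ge\gamma/2$ on $[0,1]$, the refinement at scale $8L\cdot2^{-i}$ with $i\ge1$ costs $\cO(2^{pi}k_\varepsilon^2/i^2)$. The one with $i=0$ costs $\cO(k_\varepsilon)$. For small $\varepsilon$, the total over $i\le k_s$ is
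\[
\cO\big(k_\varepsilon+2^{pk_s}k_\varepsilon^2/k_s^2\big)=\cO\big(\theta^{-2}(L/s)^p\big).\qedhere
\]
\end{proof}

Together with \eqref{eq:cost}, this proves the upper bounds in Table~\ref{tab}. By Remark~\ref{rem:sa}, each fixed semialgebraic problem needs only $o(\varepsilon^{-3})$ oracle rounds and $o(\varepsilon^{-2})$ communication rounds. This covers the three applications named in the introduction.

\section{Lower Bounds}\label{sec:lb}
We consider deterministic algorithms in which each agent acts on the basis of its own oracle answers and the messages it has received. Messages and query points are unrestricted. Each agent makes at most $Q$ queries, where $Q$ is arbitrary but independent of $d$. Reported points count as queries, and the choice of subgradients is part of the instance.

An instance is \emph{solved} once an $\varepsilon$-stationary point $x$ with $f(x)\le f(x_0)$ has been queried. The network is a path on $n\in3\mathbb N$ nodes, and $W$ is the identity minus one third of its Laplacian. Then $\sigma_2=1-\frac23(1-\cos\frac\pi n)$ and $\sqrt\chi\le n$.

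\begin{thm}[Lower bound]\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $\rho\ge0$, $L>0$, $r\ge1$, $p\in\{1,2\}$, $0<t\le cL$ and $0<\Delta\le L^2/\ell$. Put $t'=\min\{t,\ell\Delta/(4t)\}$, let $0<\varepsilon\le t'/2$, and set
\[
\Gamma_p=\Big(\frac Lt\Big)^p\Big(\frac{\ell\Delta}{t^2}+\log\frac{t'}\varepsilon\Big).
\]
For every algorithm there are a dimension $d$ and an instance that satisfies Assumption~\ref{as:main} and
\begin{equation}\label{eq:class}
\min_\M f=0,\qquad f(x_0)\le\Delta,\qquad\slope(x)\ge t\ \text{ whenever }0<f(x)\le f(x_0),
\end{equation}
on which the algorithm needs at least $c\,\Gamma_2$ oracle rounds if $p=2$, and at least $c\sqrt\chi\,\Gamma_1$ communication rounds if $p=1$.
\end{thm}

The proof uses zero-chains and adversarial rotations \citep{CDHS}, and it splits a chain into odd and even links as in \citet{AS} and \citet{Sca}. \citet{LP} and \citet{Liu} built weakly convex chains by coupling max-affine blocks through smooth progress terms, and \citet{Liu} also bounds the slope away from the minimizers. We use different chains, which have small sublevel sets and can therefore be placed on $\M$.

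Let $E_k\subseteq\R^T$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$ and $E_{T+1}=\R^T$.

\begin{lem}\label{lem:chain}
For the parameters of Theorem~\ref{thm:lb}, there are integers $T$ and $k_*=\Omega(\Gamma_p)$ and a function $F=F^0+F^1+F^2$ on $\R^T$ with the following properties.
\begin{enumerate}
\item[(a)] The functions $F^0$, $F^0+3F^1$ and $F^0+3F^2$ are $(L/2)$-Lipschitz and $(\ell/4)$-weakly convex.
\item[(b)] We have $\min F=0$ and $F(0)\le\Delta$. If $F(z)\le F(0)$, then $\|z\|\le1/2$. If $F(z)>0$, then $\dist(0,\partial F(z))\ge2t$.
\item[(c)] The distance between $E_{k_*}$ and $\{F=0\}$ exceeds $\varepsilon/(4\ell)$.
\item[(d)] Let $z\in E_k$. If $p=2$, then $F^1=F^2=0$, and $\partial F^0(z)$ meets $E_{k+1}$. If $p=1$, then $\partial F^0(z)$ meets $E_k$; for $b\in\{1,2\}$, the set $\partial F^b(z)$ meets $E_{k+1}$, and it meets $E_k$ when $b\equiv k\pmod2$.
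\end{enumerate}
\end{lem}
\begin{proof}
We give one construction for each of the two terms of $\Gamma_p$ and use the one with the larger $k_*$.

\medskip\noindent\textbf{Part 1: the logarithmic term.}
Let $D=t'/\ell$. For $p=2$, put $\alpha=8t/L$, $q=\sqrt{1-\alpha^2}$, $z_j^*=\alpha Dq^{j-1}$, and
\[
F^0(z)=\frac L4\max_{1\le j\le T+1}\big\{\alpha\|\cP_{E_{j-1}}(z)-z^*\|-z_j\big\},\qquad z_{T+1}:=0 .
\]
Since $\|\cP_{E_{j-1}}(z^*)-z^*\|\le Dq^{j-1}$, we have $F(z^*)=0$. The last piece gives $F(z)\ge2t\|z-z^*\|$. At $z\in E_k$, all pieces with $j\ge k+1$ have the same value. So some piece with $j\le k+1$ is active, which gives (d).

For $p=1$, put $\alpha=48t/L$, $q=1-\alpha$, $z_j^*=\sqrt\alpha Dq^{j-1}$, $F^0=0$, and
\[
\xi_1=\sqrt\alpha z_1-\alpha D,\qquad\xi_j=z_j-qz_{j-1}\ \ (j\ge2),\qquad F^b(z)=\frac L{12}\big\|(\xi_j)_{j\equiv b\ ({\rm mod}\ 2)}\big\| .
\]
Then $F(z^*)=0$ and $z_j-z_j^*=q^{j-1}\xi_1/\sqrt\alpha+\sum_{l=2}^jq^{j-l}\xi_l$. Hence $\|z-z^*\|\le2\|\xi\|/\alpha$, and again $F(z)\ge2t\|z-z^*\|$. At $z\in E_k$ we have $\xi_j=0$ for $j\ge k+2$, which gives (d). Residuals of equal parity involve disjoint coordinates, so $F^b$ is $(\sqrt2L/12)$-Lipschitz.

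In both cases the functions are convex and satisfy (a), $\|z^*\|\le D$, and $F(0)\le4tD\le\Delta$. If $F(z)\le F(0)$, then $\|z\|\le3D\le3c$. Convexity and linear growth give the slope bound, so (b) holds. Let $k_*=\lfloor\log(t'/\varepsilon)/\log(1/q)\rfloor$, which is $\Omega((L/t)^p\log(t'/\varepsilon))$. Choose $T$ with $q^{2(T-k_*)}\le1/2$. Then $\dist(z^*,E_{k_*})\ge Dq^{k_*}/2\ge\varepsilon/(2\ell)$, which is (c).

\medskip\noindent\textbf{Part 2: the term $\ell\Delta/t^2$.}
Let $c_1=1/3000$, $N=\lfloor(c_1L/t)^p\rfloor$, $M=\lfloor c_1^2\ell\Delta/t^2\rfloor$, $T=MN$ and $k_*=\lfloor T/2\rfloor$. We have $N\ge4$ if $c$ is small. We may assume $M\ge1$, since otherwise Part 1 suffices.

For $u\in\R^T$, write $w_j=1-u_j$ and $w_0=0$. Let $\Psi(u)=\sum_j(1-\varphi(u_j))$, where $\varphi(v)=v^2$ for $|v|\le1$ and $\varphi(v)=2|v|-1$ otherwise. Let $\mathcal K=[0,1]^T$ and $\Lambda=17\sqrt T+5N^{1/2+1/p}$. For $p=2$, set $H^1=H^2=0$ and
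\[
H^0(u)=\Big(8\Psi(u)+\max_{1\le j\le T}\Big\{Nw_j-\sum_{l<j}w_l\Big\}-2N\Big)_++2\Lambda\dist(u,\mathcal K).
\]
For $p=1$, let $\delta_j=w_j-w_{j-1}-1/N$, $\xi_1=(\delta_1)_+/\sqrt N$, and $\xi_j=(\delta_j)_+$ for $j\ge2$. Set
\[
H^0(u)=(\Psi(u)-N/4)_++2\Lambda\dist(u,\mathcal K),\qquad H^b(u)=N^{3/2}\big\|(\xi_j)_{j\equiv b\ ({\rm mod}\ 2)}\big\| .
\]
Let $H=H^0+H^1+H^2$. The functions $H$, $H^0$ and $H^0+3H^b$ are $16$-weakly convex. Without the distance term they are $\Lambda$-Lipschitz.

We have $H\ge0$, $H(1_T)=0$ and $H(0)\le8T$. Thus $H(u)\le H(0)$ implies $\dist(u,\mathcal K)\le\sqrt T$ and $\|u\|\le2\sqrt T$. If $H(u)=0$, then $u\in\mathcal K$ and $\Psi(u)\le N/4$, so
\[
\dist(u,E_{k_*})^2\ge T-k_*-N/4\ge N/4 .
\]
At $u\in E_k$, both $\Psi$ and the distance term have a subgradient in $E_k$. Also $w_j=1$ for $j>k$. Hence no piece with $j\ge k+2$ is active when $p=2$, and $\delta_j<0$ for $j\ge k+2$ when $p=1$. This gives (d).

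We claim that
\begin{equation}\label{eq:Hslope}
H(u)>0\quad\Longrightarrow\quad\dist(0,\partial H(u))\ge\sqrt N/5 .
\end{equation}
Outside $\mathcal K$, the distance term makes every subgradient at least $\Lambda$ in norm. Inside $\mathcal K$, it suffices to find $h\ne0$ with $H'(u;h)\le-\sqrt N\|h\|/5$. Each $h$ below is nonnegative and supported on $\{j:w_j>0\}$. It therefore points into $\mathcal K$ and does not increase $\Psi$.

\smallskip\noindent\emph{The case $p=2$.} Let $v$ be the value of the maximum in $H^0$.

If $v\ge3N/4$, let $h$ be the indicator vector of the set $I$ of active indices. Each $j\in I$ has $w_j\ge3/4$ and $\sum_{l<j}w_l\le N/4$, so $|I|\le N/3+1\le N$. Every active piece has derivative at most $-N+N/3$ along $h$. Hence $H'(u;h)\le-\frac23\sqrt N\|h\|$.

If $v<3N/4$, let $h$ be the indicator vector of $I=\{l:0<w_l\le7/8\}$. Along $h$, each piece has derivative at most $|I|$, and $8\Psi$ has derivative at most $-2|I|$. So $H'(u;h)\le-\sqrt{|I|}\,\|h\|$, and it suffices to show $|I|>N/8$. If some $w_j$ exceeds $7/8$, the first such $j$ gives $|I|\ge\sum_{l<j}w_l\ge Nw_j-v>N/8$. Otherwise $8|I|\ge8\Psi(u)>2N-v>N$.

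\smallskip\noindent\emph{The case $p=1$.} Call $j$ \emph{tight} if $\delta_j\ge0$, and call a maximal interval of tight indices a \emph{run}. Tight indices have $w_j>0$, and each run has at most $N$ elements.

Suppose that $\xi\ne0$. For tight $j$, let $h_j$ be the sum of $\delta_l$ over the indices $l\le j$ in its run. Let $h_j=0$ otherwise. A small step $\sigma h$ multiplies $\xi$ by $1-\sigma$, so $H'(u;h)\le-N^{3/2}\|\xi\|$. This suffices, because
\[
\|h\|\le\sqrt N(\delta_1)_++N\|(\xi_j)_{j\ge2}\|\le2N\|\xi\| .
\]

Suppose that $\xi=0$, so that $\Psi(u)>N/4$. Let $j$ be the first index with $w_j>1/2$, or $j=T+1$ if there is none. Put $I_0=\{l<j:w_l>0\}$. If $j=T+1$, then $|I_0|\ge\Psi(u)>N/4$. Otherwise $|I_0|>N/2-1\ge N/4$, because $w$ rises by at most $1/N$ per index. Let $I$ consist of $I_0$ and, if $j$ is tight, the run containing $j$. Then $|I|\le5|I_0|$. If $l\in I$ and $l+1$ is tight, then $l+1\in I$. So small steps along the indicator vector $h$ of $I$ keep $\xi=0$. Therefore $H'(u;h)\le-|I_0|\le-\sqrt{N/20}\,\|h\|$, which completes the proof of \eqref{eq:Hslope}.

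\smallskip
Finally, put $\mu=\ell/64$, $a=10t/(\mu\sqrt N)$ and $F^b(z)=\mu a^2H^b(z/a)$ for $b=0,1,2$. The functions in (a) are $(\ell/4)$-weakly convex, with Lipschitz constant at most
\[
3\Lambda\mu a=30t(17\sqrt M+5N^{1/p})\le660c_1L\le L/2 .
\]
The bound \eqref{eq:Hslope} becomes $2t$, and $F(0)\le51200Mt^2/\ell\le\Delta$. The sublevel set lies in the ball of radius $2a\sqrt T\le1280c_1\le1/2$. The distance in (c) is at least $a\sqrt N/2=320t/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $F$ from Lemma~\ref{lem:chain} and $d=nQ+T+r$. Write $x^{(1)}=xe_1$ for the first column of $x$. Let $V\in\R^{d\times T}$ have orthonormal columns $v_1,\dots,v_T$ orthogonal to $x_0^{(1)}$, and put $z(x)=V^\top x^{(1)}$. Define
\[
f_i(x)=F_i(z(x))+\tfrac L8\big(\|x^{(1)}\|^2-1\big),
\]
where $F_i$ is $F^0+3F^1$, $F^0$ or $F^0+3F^2$ on the first, middle or last third of the path. By (a), $f_i$ is $\rho$-weakly convex, and it is $L$-Lipschitz where the spectral norm is below $2$. On $\M$ we have $f(x)=F(z(x))$. Also $z(x_0)=0$, and $z(\M)$ is the closed unit ball.

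The gradient of the quadratic term is normal to $\M$. For $g\in\partial F(z(x))$, the tangent component of $Vge_1^\top$ has squared norm
\[
\|g\|^2-\tfrac12\|x^\top Vg\|^2-\tfrac12\ip{g}{z(x)}^2 .
\]
This is at least $\|g\|^2/4$ when $\|z(x)\|\le1/2$. Thus (b) implies \eqref{eq:class}.

No point with $z(x)\in E_{k_*}$ solves the instance. Otherwise $f(P(x))\le f(x_0)$ and $\slope(P(x))\le\varepsilon<t$, so $f(P(x))=0$. Since $\|P(x)-x\|\le\varepsilon/(4\ell)$, this contradicts (c).

It remains to choose $V$ while simulating the algorithm. The oracle selects subgradients as in (d), using the least $k$ with $z\in E_k$ and the smaller subspace where two are allowed. Each new column of $V$ is chosen orthogonal to the previous ones, to $x_0^{(1)}$, and to the first columns of all queries simulated so far. The dimension is large enough for this, and earlier answers remain valid.

For $p=2$, choose $v_k$ after seeing the queries of oracle round $k$. These queries have $z\in E_{k-1}$, and their answers depend only on $v_1,\dots,v_k$. Hence the first $k_*$ oracle rounds contain no solution.

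For $p=1$, let phase $k$ consist of the queries made after at least $(k-1)n/3$ and fewer than $kn/3$ communication rounds. Call the outer third that holds $F^b$ with $b\equiv k\pmod2$ \emph{active}, and the other outer third \emph{passive}. Suppose that $v_1,\dots,v_{k-1}$ have been chosen.

First simulate those queries of non-active agents in phase $k$ that do not depend on answers given to active agents in this phase. They include all passive queries, because the outer thirds are at distance $n/3+1$. They have $z\in E_{k-1}$, and by (d) their answers involve only $v_1,\dots,v_{k-1}$. Now choose $v_k$ and simulate the rest of the phase. The remaining queries come from active or middle agents and have $z\in E_k$. By (d), their answers involve only $v_1,\dots,v_k$. Hence no solution is queried before $k_*n/3\ge k_*\sqrt\chi/3$ communication rounds.

In both cases, the columns after $v_{k_*}$ are chosen at the end by the same rule.
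\end{proof}

\begin{cor}[Optimality]\label{cor:opt}
Fix $\rho$, $L$ and $r$.
\begin{enumerate}
\item[(i)] For every $\theta\in(0,1)$ and $\kappa>0$, both orders in $\varepsilon$ given by Theorem~\ref{thm:KL} are optimal, already for $m=1$. For $\theta=0$, $\kappa\le cL$ and small $\varepsilon$, every algorithm needs $\Omega((L/\kappa)^2\log(L/\varepsilon))$ oracle rounds and $\Omega(\sqrt\chi\,(L/\kappa)\log(L/\varepsilon))$ communication rounds in the worst case.
\item[(ii)] Let $1\le\nu(s)\le1+L^2/s^2$, with $s^2\nu(s)$ nondecreasing, and let $\varepsilon\le cL/16$. On the class of instances with $\cN(s)\le\lceil\nu(s)\rceil$ for all $s$, the oracle bound of Theorem~\ref{thm:main} is optimal up to a factor $\cO(\log(L/\varepsilon))$. The communication bound is optimal up to $\cO(\log(2n)\log(L/\varepsilon))$. The factor $\log(L/\varepsilon)$ disappears when $\nu$ is nonincreasing.
\end{enumerate}
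\end{cor}
\begin{proof}
(i) If $\kappa\Delta^\theta\le t$, then \eqref{eq:class} implies Assumption~\ref{as:KL} with $\C=\{0\}$. For $\theta>0$, take $t=\max\{8\varepsilon,s_{8\varepsilon}\}$ and $\Delta=(t/\kappa)^{1/\theta}$. Then $t'\ge2\varepsilon$, and Theorem~\ref{thm:lb} applies for small $\varepsilon$. The quantity $\Gamma_p$ has order at least $\varepsilon^{-(p+2-1/\theta)}$ if $\theta\ge1/2$, and at least $\varepsilon^{-p\theta/(1-\theta)}$ if $\theta<1/2$. For $\theta=0$, take $t=\kappa$ and $\Delta=\kappa^2/\ell$.

(ii) For $t\in[16\varepsilon,cL]$, take $\Delta=t^2\nu(t)/(2\ell)$, so that $t'\ge t/8\ge2\varepsilon$. By \eqref{eq:class}, $\cN(s)=1$ for $s<t$, and $\cN(s)\le\lceil\ell\Delta/s^2\rceil\le\lceil\nu(s)\rceil$ for $s\ge t$. So the instance lies in the class, and $\Gamma_p\ge\frac12\nu(t)(L/t)^p$. Since $s^2\nu(s)$ is nondecreasing and $\nu(s)=\cO(1)$ for $s>cL$, each of the $\cO(\log(L/\varepsilon))$ terms of $\Sigma_p(\varepsilon/7)$ is at most a constant times one of these lower bounds. If $\nu$ is nonincreasing, the bounds $\lceil\nu(s)\rceil(L/s)^p$ on the terms decay geometrically in $s$, and the largest one controls the sum.
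\end{proof}

\section{Concluding Remarks}
The cost of solving problem \eqref{eq:P} is controlled by the near-critical values of the objective, and one method attains the optimal oracle and communication orders for every \L ojasiewicz exponent. The guarantees concern this method and not DRSM itself; unlike DRSM, it uses function values and exact agreement steps. For $\theta<1/2$, the point reported early is $\varepsilon$-stationary, but only the final output is certified by the stopping rule. The lower bounds are for deterministic methods in high dimension, and the communication bounds leave a gap of $\log(2n)$. Randomized lower bounds, stochastic oracles and time-varying networks are not treated here.

\end{document}
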